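\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Structural Testing for Time-Inhomogeneous\\ Nonlinear Time Series Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest departures from separability, from time-homogeneity and from a given functional form that can be detected in a time-inhomogeneous nonlinear regression. The covariates and errors are locally stationary, their physical dependence measures decay like $j^{-\tau}$ with $\tau>1$, and each error has mean zero given the current covariates. No mixing condition or transition density is assumed. The three problems have the same minimax separation rate, which we find up to constants for every $\tau\ne5/2$, and up to a logarithmic factor at $\tau=5/2$. Although all these processes are short-range dependent, the rate has three regimes. Ingster's exponent for independent data holds if and only if $\tau\ge5/2$, whereas Stone's exponent for $L_2$ estimation holds if and only if $\tau\ge3/2$. The optimal tests combine four sieve least squares fits. Their analysis rests on a Frobenius norm inequality for the covariance of sieve scores under physical dependence. The lower bounds come from a small, slowly drifting measurement error in the covariate.
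\end{abstract}

\section{Introduction}

When a nonlinear relationship is observed over a long period, one wants to know whether it has changed. If it has, one asks whether its shape has changed or only its strength. A model of the market risk premium as a function of time multiplied by a function of volatility \cite{CSW}, for instance, asserts that only the strength changes. A failure to reject such a model is informative only if the test could have found the departures that the data are able to reveal.

We study these questions in the model of Ding and Zhou \cite{DZ21,DZ25},
\begin{equation}\label{model}
Y_i=\sum_{j=1}^r m_j(t_i,X_{j,i})+\epsilon_i,\qquad \E(\epsilon_i\mid X_i)=0,\qquad t_i=i/n,\quad 1\le i\le n,
\end{equation}
where $r$ is fixed and $X_i=(X_{1,i},\dots,X_{r,i})$ and $\epsilon_i$ are locally stationary. They single out three hypotheses about a component, say $m_1$:
\begin{equation}\label{hyp}
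m_1(t,x)=m^0(t,x),\qquad m_1(t,x)=g(x),\qquad m_1(t,x)=f(t)g(x).
\end{equation}
Here $m^0$ is given and $f,g$ are unknown. These are the hypotheses of \emph{exact form}, \emph{time-homogeneity} and \emph{separability}. We find the best possible power for each.

\subsection{Some related results}

Kernel estimation of time-varying regression functions was developed in \cite{V12,ZW15}. Tests of time-homogeneity and separability appear in \cite{V15} and \cite{HHY}. Ding and Zhou \cite{DZ21} test both by checking whether a restricted estimator lies in a simultaneous confidence region. That procedure is guaranteed to have power when the departure exceeds the width of the region, so it works at the rate of estimation. For the exact form they give an $L_2$ test. Its theory requires $\tau>4$ and a sieve large enough to make the approximation error $\mathrm{o}(n^{-1/2})$. Recent related work treats sieve M-regression \cite{LZ} and specification tests for functional time series \cite{CDZ}.

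For independent data, testing is easier than estimation. With smoothness $s_1$ in $t$ and $s_2$ in $x$, the estimation rate of Stone \cite{Stone} takes the form $n^{-1/(2+1/s_1+1/s_2)}$. The detection rate of Ingster is $n^{-1/(2+1/(2s_1)+1/(2s_2))}$; see \cite{IS,ISt}. Minimax tests of composite hypotheses are studied in \cite{GL,ADS,CD}, and rate-optimal tests for dynamic regression in \cite{GG}. Long memory is known to change nonparametric rates \cite{HH}.

The physical dependence measure of Wu \cite{Wu} controls Lipschitz functions of a process, but the Lipschitz constants of sieve functions grow with the sieve. This difficulty is usually removed by a density assumption, as in \cite{ZW15}. Under suitable extra regularity, physical dependence even implies mixing \cite{Hein}. Variance bounds for nonparametric estimators under coupling conditions are given in \cite{DP}. To our knowledge, the minimax separation rates for \eqref{hyp} under physical dependence have not been determined, and it has not been shown whether short-range dependence can alter them.

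\subsection{Overview of the results and novelties}

Let the dependence measures be $\mathrm{O}(j^{-\tau})$ and put $\nu=\tau-1/2$. Our main result, Theorem \ref{main}, states that the minimax separation rate in $L_2$ for each hypothesis in \eqref{hyp} is $n^{-1/\kappa}$, where
\begin{equation}\label{kappa}
\kappa=\max(\kappa_1,\kappa_2,\kappa_3)=
\begin{cases}
\kappa_1:=2+\dfrac1{2s_1}+\dfrac1{2s_2}, & \tau\ge\dfrac52,\\[8pt]
\kappa_2:=2+\dfrac1{2s_1}+\dfrac1{\nu s_2}, & \dfrac{4s_1}{4s_1-1}\le\tau\le\dfrac52,\\[8pt]
\kappa_3:=\dfrac2\tau+\dfrac1{s_1}+\dfrac1{\nu s_2}, & 1<\tau\le\dfrac{4s_1}{4s_1-1}.
\end{cases}
\end{equation}
For $s_1=s_2=2$, the rate is $n^{-2/5}$ when $\tau>5/2$ and $n^{-4/11}$ when $\tau=3/2$. It approaches $n^{-2/7}$ as $\tau\downarrow1$, which is slower than the rate $n^{-1/3}$ for \emph{estimation} from independent data. The proof has three ingredients.
\begin{enumerate}
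\item[(1).] We bound the trace and the Frobenius norm of the covariance of a $d$-dimensional sieve score, using only marginal densities (Theorem \ref{cov}). Up to normalization the bounds are $d+d^{1/\nu}$ and $\sqrt d+d^{1/\nu}$. This is the source of the thresholds $3/2$ and $5/2$.
\item[(2).] We test separability with a statistic built from $2\times2$ minors. It never estimates $f$ or $g$, whose estimation error can be of larger order than the separation rate. It remains valid when $fg$ is close to zero.
\item[(3).] We construct least favorable processes in which the covariates are i.i.d.\ and, under the null, so are the errors (Example \ref{drift}). The dependence lies entirely in their joint law.
\end{enumerate}

Section \ref{sec2} gives the assumptions, and Section \ref{sec3} the tests and theorems. Proofs are in Appendix \ref{appA} and auxiliary lemmas in Appendix \ref{appB}.

\section{The model and assumptions}\label{sec2}

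We write $|\cdot|$ for the norm of any Hilbert space: the Euclidean norm, the Frobenius norm, or the $L_2$ norm for Lebesgue measure. For a random element, $\|W\|_p=(\E|W|^p)^{1/p}$. Constants in $\lesssim$, $\asymp$ and $\OP$ depend only on $(r,q,\tau,s_1,s_2,B)$ below. The $C^s$ norm of a function on $[0,1]$ is the sum of the sup-norms of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and the H\"older constant of order $s-\lceil s\rceil+1$ of the last of them.

The covariates take values in $[0,1]^r$. Unbounded covariates are first transformed by one of the mappings of \cite{DZ21}, and the assumptions then refer to the transformed variables. Let $\FF_i=(\dots,\eta_{i-1},\eta_i)$ with i.i.d.\ $\eta_i$. For a sequence $W_i$ of functions of $\FF_i$, the physical dependence measure is $\delta(j,q)=\sup_i\|W_i-W_{i,j}\|_q$. Here $W_{i,j}$ is obtained by replacing $\eta_{i-j}$ with an independent copy. For a filter that depends on $t$, we also take the supremum over $t$.

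\begin{assumption}\label{ass}
Fix $\tau>1$, $8\le q<\infty$, $s_1,s_2\ge2$ and a sufficiently large constant $B$.
\begin{enumerate}
\item[(1).] $X_i=G(t_i,\FF_i)$ and $\epsilon_i=H(t_i,\FF_i)$. The maps $t\mapsto G(t,\FF_0)$ and $t\mapsto H(t,\FF_0)$ are bounded by $B$ and $B$-Lipschitz in $\|\cdot\|_q$. Both filters satisfy $\delta(j,q)\le Bj^{-\tau}$ for $j\ge1$.
\item[(2).] $X_i$ has a density with values in $[1/B,B]$. Moreover, $\E(\epsilon_i\mid X_i)=0$ and $\E(\epsilon_i^2\mid X_i)\le B$.
\item[(3).] For all $j,t,x$, we have $\|m_j(\cdot,x)\|_{C^{s_1}}\le B$ and $\|m_j(t,\cdot)\|_{C^{s_2}}\le B$. For identifiability, $\int_0^1m_j(t,x)\dd x=0$ when $j\ge2$.
\end{enumerate}
The function $m^0$ in \eqref{hyp} satisfies the smoothness bounds with $B/2$ in place of $B$.
\end{assumption}

Let $\PP_n$ be the set of laws of the sample allowed by Assumption \ref{ass}. The design densities are unknown and need not be continuous. The representation in (1) is that of Zhou and Wu \cite{ZhW}. The orthogonality condition is that of \cite[Assumption 2.1]{DZ25}. It covers both the autoregressive and the exogenous setting of \cite{DZ21}.

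\begin{example}[A drifting measurement error]\label{drift}
Let $r=1$, let $d\ge2$ be an integer and put $\ell=d^{1/\nu}$. Take independent $X_i^\circ$ uniform on $[0,2)$ and $\zeta_i\sim\mathcal N(0,1)$. Let
\begin{equation}\label{gcond}
\Gamma_i=\sum_{j\ge0}g_j\zeta_{i-j},\qquad |g_j|\lesssim d(\ell+j)^{-\tau}.
\end{equation}
Then $\sigma^2:=\E\Gamma_0^2\lesssim d^2\ell^{-2\nu}=1$. Let $\mathrm{fold}(y)$ be the distance from $y$ to the nearest even integer. For a function $\mu$, set
\begin{equation}\label{driftmodel}
V_i=\mu(t_i)+\Gamma_i,\qquad X_i=\mathrm{fold}\Big(X_i^\circ-\frac{V_i}{\pi d}\Big),\qquad Y_i=m^0(t_i,X_i)+\sin(\pi dX_i^\circ).
\end{equation}
Modulo $2$, the variables $X_i^\circ-V_i/(\pi d)$ are i.i.d.\ uniform and independent of $(V_i)$. Hence the $X_i$ are i.i.d.\ uniform. Given $X_i=x$ and $V_i$, the last term of $Y_i$ equals $\sin(V_i\pm\pi dx)$ with equal probabilities. So \eqref{model} holds with
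\begin{equation}\label{u}
m_1=m^0+u,\qquad u(t,x)=e^{-\sigma^2/2}\sin\mu(t)\cos(\pi dx),\qquad \epsilon_i=\sin(\pi dX_i^\circ)-u(t_i,X_i).
\end{equation}
Suppose that $|\mu'|\le1$ and that $u$ satisfies the smoothness bounds with $1$ in place of $B$. Both $\mathrm{fold}$ and $u$ are then $1$-Lipschitz in each variable. The dependence measures of $X_i$ and $\epsilon_i$ are therefore $\lesssim|g_j|/d\lesssim j^{-\tau}$, both filters are Lipschitz in $t$, and $|\epsilon_i|\le2$. Thus Assumption \ref{ass} holds.

When $\mu=0$ the errors are i.i.d. Nevertheless $\E\{\epsilon_i\cos(\pi dX_i)\mid\Gamma\}=\frac12\sin\Gamma_i$, and this can stay correlated over $\ell$ steps.
\end{example}

\section{Optimal tests for the nonlinear regression}\label{sec3}

\subsection{Problem setup and proposed statistics}

Fix one of the hypotheses in \eqref{hyp}. Let $\Delta$ be the $L_2([0,1]^2)$ distance from $m_1$ to the set of functions satisfying it, with $f,g$ ranging over $L_2([0,1])$. The minimax risk at separation $\rho$ is
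\[
\mathcal R_n(\rho)=\inf_{\phi}\Big\{\sup_{\PP_n:\ \Delta=0}\E\phi+\sup_{\PP_n:\ \Delta\ge\rho}\E(1-\phi)\Big\},
\]
where the infimum is over all tests. From now on put
\begin{equation}\label{tuning}
\rho=n^{-1/\kappa},\qquad c=\lceil\rho^{-1/s_1}\rceil,\qquad d=\lceil\rho^{-1/s_2}\rceil,\qquad L=\lfloor n/(8c)\rfloor,\qquad \ell=d^{1/\nu}.
\end{equation}
For the upper bound at $\tau=5/2$ only, use $\rho=(n/\log^2n)^{-1/\kappa}$ instead.

Let $\mathcal S_d$ be the splines of degree $\lceil s_2\rceil+1$ with simple knots on $d$ equal cells $I_1,\dots,I_d$ of $[0,1]$. Let $\bm\psi$ be an orthonormal basis of $\mathcal S_d$ whose first element is the constant $1$.

Divide $(0,1]$ into $c$ equal time blocks. In block $\beta$, take eight consecutive runs of $L$ indices, and call the even-numbered runs $J_{\beta,1},\dots,J_{\beta,4}$. The odd-numbered runs serve as gaps. The sieve on this block consists of the sums $\sum_jh_j(t,x_j)$ in which each $h_j$ is a polynomial of degree less than $\lceil s_1\rceil$ in $t$ with coefficients in $\mathcal S_d$, and $\int h_j\dd x=0$ for $j\ge2$. Let $\bm b(t,x)$ be its tensor product basis, orthonormal for the uniform probability on the block times $[0,1]^r$. With $\bm b_i=\bm b(t_i,X_i)$, the least squares fit on a run $J$ is
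\[
\widehat{\bm\theta}=\widehat\Pi^{-1}\frac1L\sum_{i\in J}\bm b_iY_i,\qquad \widehat\Pi=\frac1L\sum_{i\in J}\bm b_i\bm b_i^\top .
\]
For large $n$, the eigenvalues of $\Pi=\E\widehat\Pi$ lie in a fixed interval $[\lambda_0,1/\lambda_0]$. This follows from the density bounds and the equivalence of norms on polynomials of fixed degree, since a run covers a fixed fraction of its block. We set $\widehat{\bm\theta}=0$ if $\lambda_{\min}(\widehat\Pi)<\lambda_0/2$.

For $a=1,\dots,4$, let $\widehat m_a(t,x)$ equal, on block $\beta$, the first component of the fit from $J_{\beta,a}$. These are four estimators of $m_1$. Write $\mathcal Ch=h-\int_0^1h(t,\cdot)\dd t$. The statistics for exact form and time-homogeneity are
\[
\mathsf T_1=\ip{\widehat m_1-m^0}{\widehat m_2-m^0},\qquad \mathsf T_2=\ip{\mathcal C\widehat m_1}{\mathcal C\widehat m_2}.
\]
Each test rejects when its statistic exceeds $\Lambda\rho^2$, for a large constant $\Lambda$.

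For separability, view functions on $[0,1]^2$ as matrices with rows indexed by time. Let $A\wedge A'$ be the orthogonal projection of $A(t,x)A'(t',x')$ onto the functions that are antisymmetric both in $(t,t')$ and in $(x,x')$. Then $2(m_1\wedge m_1)$ is the array of $2\times2$ minors of $m_1$. We reject separability when
\begin{equation}\label{T3}
\mathsf T_3:=\ip{\widehat m_1\wedge\widehat m_2}{\widehat m_3\wedge\widehat m_4}>\Lambda\rho^2\big(\ip{\widehat m_1}{\widehat m_2}+\Lambda\rho^2\big).
\end{equation}
Ratios of sums of squared minors measure the distance to low rank in volume sampling \cite{DRVW}. Products of independent samples are used to estimate spectral moments in \cite{KV}.

\subsection{Theoretical properties of the proposed tests}

\begin{theorem}\label{main}
Suppose Assumption \ref{ass} holds and let $\kappa$ be given by \eqref{kappa}. For each hypothesis in \eqref{hyp} and each $\alpha\in(0,1)$, there are constants $K_1,K_2>0$ such that
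\[
\liminf_{n\to\infty}\mathcal R_n(K_1n^{-1/\kappa})\ge1-\alpha
\]
and, if $\tau\neq5/2$,
\[
\limsup_{n\to\infty}\mathcal R_n(K_2n^{-1/\kappa})\le\alpha .
\]
For $\tau=5/2$ the second statement holds at separation $K_2(n/\log^2n)^{-1/\kappa}$. The upper bounds are attained by the tests above.
\end{theorem}

The same arguments give the rate of estimation, which we record for comparison.

\begin{theorem}\label{est}
Suppose Assumption \ref{ass} holds and let $\kappa_{\rm e}=2+1/s_1+\max(1,1/\nu)/s_2$. If $\tau\ne3/2$, then
\[
\inf_{\widehat m}\sup_{\PP_n}\E|\widehat m-m_1|^2\asymp n^{-2/\kappa_{\rm e}}.
\]
For $\tau=3/2$ the lower bound is the same, and the upper bound holds with $n/\log^2n$ in place of $n$.
\end{theorem}

Thus, for $3/2<\tau<5/2$, dependence costs nothing in estimation and a power of $n$ in testing. Also $\kappa<\kappa_{\rm e}$ for every $\tau>1$, so the optimal tests always detect departures that are polynomially smaller than the estimation error.

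The upper bounds rest on the next theorem, which needs no form of stationarity. Define
\[
w_1=d+\ell,\qquad w_2=\sqrt d+\ell ,
\]
except that $w_1$ is multiplied by $\log^2d$ if $\tau=3/2$, and $w_2$ is multiplied by $\log^2d$ if $\tau=5/2$.

\begin{theorem}\label{cov}
Let $\xi_i\in\mathbb R$ and $U_i\in[0,1]$ be functions of $\FF_i$ with $\delta(j,8)\lesssim j^{-\tau}$, where $\tau>1$. Suppose that $\|\xi_i\|_8$, $\E(\xi_i^2\mid U_i)$ and the density of $U_i$ are uniformly bounded. For any integers $d\ge2$ and $L\ge1$, put $\ell=d^{1/\nu}$ and
\[
S=\frac1L\sum_{i=1}^L\big\{\xi_i\bm\psi(U_i)-\E\xi_i\bm\psi(U_i)\big\}.
\]
Then
\begin{equation}\label{covbounds}
\operatorname{Tr}\operatorname{Cov}(S)\lesssim\frac{w_1}L,\qquad |\operatorname{Cov}(S)|\lesssim\frac{w_2}L,\qquad \|S\|_4^2\lesssim\frac{d\ell}L .
\end{equation}
If $S^*$ is obtained by replacing all $\eta_k$, $k\le-L$, with independent copies, then
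\begin{equation}\label{couplebound}
\|S-S^*\|_2\lesssim(\ell/L)^\nu\big(1+\sqrt{d^3/L}\big).
\end{equation}
\end{theorem}

\begin{remark}
The three regimes correspond to the three terms in
\[
\rho^2\asymp\frac{\sqrt{cd}}n+\frac{\sqrt c\,\ell}n+\Big(\frac{c\ell}n\Big)^\tau .
\]
The first is the fluctuation of a $\chi^2$ statistic with $cd$ degrees of freedom. The second comes from a single direction in the sieve whose long-run variance is of order $\ell$, as in Example \ref{drift}. The third is a bias, caused by correlation at lags comparable to a time block. The proof shows that such correlation can reproduce exactly the law of the data under a random signal.
\end{remark}

\begin{remark}
As is usual in minimax testing, $c$, $d$ and $\Lambda$ depend on the constants of the class. We do not address adaptation, or the power of the logarithm at $\tau=5/2$. The lower bounds with $\kappa_2$ and $\kappa_3$ use errors that are orthogonal to the current covariate only. If the errors are assumed to be martingale differences or strictly exogenous, our upper bounds still hold, but we do not claim that they are sharp for $\tau<5/2$.
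\end{remark}

\appendix

\section{Technical proofs}\label{appA}

For a square integrable random element $W$ of a Hilbert space, put
\[
\tn W=|\E WW^\top|^{1/2}.
\]
This is the Schatten $4$-norm of the operator $h\mapsto\ip hW\in L_2(\p)$. It is therefore a norm, and it does not increase under conditional expectations or deterministic linear contractions. Moreover,
\begin{equation}\label{tn1}
\tn W\le\|W\|_2,\qquad \tn W^4\le\|\E WW^\top\|_{\op}\|W\|_2^2 .
\end{equation}
For independent $W,W'$, either of which may be deterministic,
\begin{equation}\label{tn2}
\|\ip W{W'}\|_2\le\tn W\,\tn{W'},\qquad \tn{W\otimes W'}=\tn W\,\tn{W'}.
\end{equation}

\subsection{Covariance of the sieve scores: proof of Theorem \ref{cov}}

Identify $h\in\mathcal S_d$ with its coefficient vector, so that $h(x)=\ip h{\bm\psi(x)}$. It is twice continuously differentiable and a polynomial on each cell. Hence
\begin{equation}\label{spline}
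\sup_{I_l}|h^{(k)}|^2\lesssim d^{2k+1}\int_{I_l}h^2,\qquad k=0,1,2 .
\end{equation}
In particular $\int_0^1(h')^2\lesssim d^2|h|^2$ and $\sup_x|\bm\psi^{(k)}(x)|\lesssim d^{k+1/2}$.

\medskip\noindent{\bf Step one. Conditional means.}
Fix $i$ and $k\ge1$, and omit the index $i$. Write $\E_k$ for expectation given $\FF_{i-k}$. Obtain $(\widetilde\xi,\widetilde U)$ by replacing all innovations up to time $i-k$ with fresh copies. This pair has the law of $(\xi,U)$ and is independent of $\FF_{i-k}$. By Lemma \ref{coupling}, its distance from $(\xi,U)$ in $\|\cdot\|_8$ is $\lesssim k^{-\nu}$. Put
\[
T_k=\E_k\{\xi\bm\psi(U)\}-\E\{\xi\bm\psi(U)\}=\E_k\{\xi\bm\psi(U)-\widetilde\xi\bm\psi(\widetilde U)\}.
\]

We bound $T_k$ in two ways. The first is in the spirit of Loeper's comparison of negative Sobolev and transport distances \cite{Loeper}, but needs only one of the two laws to have a density. Let $\mathsf M$ be the uncentered Hardy--Littlewood maximal operator, which is bounded on $L_2$. We have
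\[
|h(U)-h(\widetilde U)|\le|U-\widetilde U|\,\mathsf Mh'(\widetilde U).
\]
The conditional density of $\widetilde U$ is bounded. So for $|h|=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\ip h{T_k}|&\le\E_k\{|\xi-\widetilde\xi|\,|h(\widetilde U)|\}+\E_k\{|\xi|\,|U-\widetilde U|\,\mathsf Mh'(\widetilde U)\}\\
&\lesssim\{\E_k(\xi-\widetilde\xi)^2\}^{1/2}+d\,\{\E_k\xi^2(U-\widetilde U)^2\}^{1/2}.
\end{align*}
The right side does not involve $h$. Taking the supremum over $h$ and then the $\|\cdot\|_2$ norm, we get
\begin{equation}\label{first}
\|T_k\|_2\lesssim dk^{-\nu}.
\end{equation}

The second bound is better for small $k$. Let $p_l=\E_k\mathbf 1(U\in I_l)$ and $v_l=\E_k\{(U-\widetilde U)^2\mathbf 1(U\in I_l)\}$. If $U\in I_l$, then either $\widetilde U$ is within $y$ of $I_l$, or $|U-\widetilde U|>y$. Thus $p_l\lesssim d^{-1}+y+v_l/y^2$ for every $y>0$. Optimizing in $y$ gives $p_l\lesssim d^{-1}+v_l^{1/3}$, and so
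\[
\sum_lp_l^3\lesssim d^{-2}+\E_k(U-\widetilde U)^2 .
\]
By \eqref{spline} and H\"older's inequality,
\begin{align*}
|\E_k\xi\bm\psi(U)|^2&\lesssim d\sum_l\{\E_k|\xi|\mathbf 1(U\in I_l)\}^2
\le d\sum_l\{\E_k\xi^4\mathbf 1(U\in I_l)\}^{1/2}p_l^{3/2}\\
&\le d\,(\E_k\xi^4)^{1/2}\Big(\sum_lp_l^3\Big)^{1/2}.
\end{align*}
Taking expectations yields $\|T_k\|_2^2\lesssim1+dk^{-\nu}$.

Put $x_k=dk^{-\nu}=(\ell/k)^\nu$. For $|h|=1$ we have $\E\ip h{T_k}^2\le\E\xi^2h(U)^2\lesssim1$. Combining this with the two bounds and \eqref{tn1}, we obtain the first two parts of
\begin{equation}\label{three}
\|T_k\|_2\lesssim\min(x_k,x_k^{1/2}),\qquad \tn{T_k}\lesssim\min(x_k,x_k^{1/4}),\qquad \|T_k\|_4\lesssim\sqrt d\,\min(x_k,1).
\end{equation}
The third part follows from $|\bm\psi|\lesssim d^{1/2}$, $|\bm\psi'|\lesssim d^{3/2}$ and H\"older's inequality. For the centered summand itself, which corresponds to $k=0$, all three bounds hold with $x_0=d$.

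\medskip\noindent{\bf Step two. Summation over scales.}
Let $k$ run over the powers of $2$ and let $\gamma\in\{1/2,1/4,0\}$. Since $\nu>1/2$,
\[
\sum_{k>\ell}\sqrt k\,x_k\lesssim\sqrt\ell .
\]
Also
\[
\sum_{k\le\ell}\sqrt k\,x_k^\gamma=d^\gamma\sum_{k\le\ell}k^{1/2-\gamma\nu}\lesssim
\begin{cases}\sqrt\ell,&\gamma\nu<1/2,\\ d^\gamma\log d,&\gamma\nu=1/2,\\ d^\gamma,&\gamma\nu>1/2.\end{cases}
\]
Lemma \ref{dyadic}, applied to the three norms in \eqref{three}, now gives \eqref{covbounds}. The critical cases are $\nu=1$ for $\gamma=1/2$ and $\nu=2$ for $\gamma=1/4$.

\medskip\noindent{\bf Step three. The remote past.}
Let $D_i=\xi_i\bm\psi(U_i)-\xi_i^*\bm\psi(U_i^*)$, and enlarge the filtration by the copies used in $S^*$. By Lemma \ref{coupling}, the starred and unstarred variables differ by $\lesssim L^{-\nu}$ in $\|\cdot\|_8$. Thus $\|D_i\|_2\lesssim d^{3/2}L^{-\nu}$.

For $1\le k\le L$ we have $i-k>-L$. Hence $(\widetilde\xi,\widetilde U)$, built from a third sequence of innovations, is a coupling at lag $k$ of both $(\xi,U)$ and $(\xi^*,U^*)$. For $|h|=1$, the mean value theorem and \eqref{spline} give
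\begin{align*}
|\ip h{D_i}|\lesssim{}&|\xi-\xi^*|\big\{|h(\widetilde U)|+d^{3/2}|U-\widetilde U|\big\}\\
&+|\xi^*|\,|U-U^*|\big\{|h'(\widetilde U)|+d^{5/2}(|U-\widetilde U|+|U^*-\widetilde U|)\big\}.
\end{align*}
Take conditional expectations and argue as for \eqref{first}. This yields
\[
\|\E_kD_i\|_2\lesssim dL^{-\nu}(1+d^{3/2}k^{-\nu}).
\]
By Lemma \ref{dyadic}, $\|S-S^*\|_2\lesssim L^{-1/2}dL^{-\nu}(\sqrt L+d^{3/2})$, which is \eqref{couplebound}. \qed

\subsection{A decomposition of the sieve estimators}

The inequalities $\kappa\ge\kappa_1,\kappa_2$ and $\kappa\ge\kappa_3$ give, respectively,
\begin{equation}\label{balance}
w_2/L\lesssim\sqrt c\,\rho^2,\qquad (\ell/L)^\tau\lesssim\rho^2 .
\end{equation}
Since $s_1,s_2\ge2$, we also have
\begin{equation}\label{slack}
c,d\lesssim\rho^{-1/2},\qquad \ell/L\lesssim\rho^{7/4},\qquad d^3\ell/L\lesssim\rho^{1/4}.
\end{equation}
Define $e=(\ell/L)^\nu$ and $z=\rho+\sqrt{w_1/L}$. We claim that
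\begin{equation}\label{ez}
e\lesssim\rho,\qquad ez\lesssim\rho^2 .
\end{equation}
The first bound follows from \eqref{balance} and $2\nu\ge\tau$. If $\tau<3/2$, then $w_1\asymp\ell$, so $e\sqrt{w_1/L}\asymp(\ell/L)^\tau\lesssim\rho^2$. If $\tau\ge3/2$, then $e\lesssim\ell/L\lesssim\rho^{7/4}$, and
\[
w_1/L\lesssim\sqrt d\,(w_2/L)\log^2d\lesssim\rho^{3/2}\log^2d .
\]
This proves \eqref{ez} in both cases.

\begin{lemma}\label{decomp}
Uniformly over $\PP_n$, we can write $\widehat m_a=M_a+Z_a+R_a$ with the following properties. The $M_a$ are deterministic and $|M_a-m_1|\lesssim\rho$. The remainders satisfy $|R_a|=\OP(e)$. The $Z_a$ are independent and centered, and
\begin{equation}\label{Z}
\tn{Z_a}\lesssim\rho,\qquad \|Z_a\|_2\lesssim z,\qquad \|\E Z_aZ_a^\top\|_{\op}\lesssim z^2/c,\qquad |\E Z_a^\top Z_a|\lesssim\sqrt c\,\rho^2 .
\end{equation}
In the first two bounds $Z_a$ is a vector in $L_2([0,1]^2)$. In the last two it is a matrix with rows indexed by time.
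\end{lemma}

\begin{proof}
{\bf Approximation.} Fix a block. Interpolate $m_j$ in $t$ at $\lceil s_1\rceil$ equally spaced nodes. At each node, replace $m_j(t,\cdot)$ by a spline with uniform error $\lesssim d^{-s_2}$ and bounded derivative \cite[Chapter 6]{Sch}. For $j\ge2$, subtract the mean of this spline, which is $\mathrm O(d^{-s_2})$. We obtain sieve components $h_j$ with $\sup|m_j-h_j|\lesssim\rho$ and $\sup|\partial_xh_j|\lesssim1$. Their coefficient vector $\bm\theta$ satisfies $|\bm\theta|\lesssim1$.

{\bf Linearization.} Fix a run $J$ in the block. Put $\xi_i=Y_i-\bm b_i^\top\bm\theta$ and
\[
\bm v=\frac1L\sum_{i\in J}\bm b_i\xi_i,\qquad S=\bm v-\E\bm v .
\]
Since $\E(\epsilon_i\mid X_i)=0$ and $\|\Pi\|_{\op}\lesssim1$, we have $|\E\bm v|\lesssim\rho$.

The difference $\xi_i-\epsilon_i$ is a bounded Lipschitz function of $X_i$. The vector $S$ consists of boundedly many subvectors, each of which is part of a sum covered by Theorem \ref{cov}. In that sum $U_i=X_{j,i}$, and $\xi_i$ is multiplied by a bounded deterministic factor. So \eqref{covbounds} and \eqref{couplebound} hold for $S$.

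The matrix $\bm b\bm b^\top$ has norm $\lesssim d$ and Lipschitz constant $\lesssim d^2$ in $x$. By Lemma \ref{coupling}, its centered conditional mean at lag $k$ is $\lesssim d\min(x_k,1)$ in $\|\cdot\|_8$. Lemma \ref{dyadic} then gives
\[
\|\widehat\Pi-\Pi\|_8\lesssim d\sqrt{\ell/L}.
\]
Let $\mathcal A=\{\lambda_{\min}(\widehat\Pi)\ge\lambda_0/2\}$. By Markov's inequality and \eqref{slack}, $\p(\mathcal A^c)\lesssim(d^2\ell/L)^4\lesssim\rho^3$.

On $\mathcal A$ we have $\widehat{\bm\theta}-\bm\theta=\widehat\Pi^{-1}\bm v$. Off $\mathcal A$ we have $\widehat{\bm\theta}=0$ and $|\widehat\Pi-\Pi|\ge\lambda_0/2$. In either case,
\[
|\widehat{\bm\theta}-\bm\theta-\Pi^{-1}S|\lesssim\rho+|\widehat\Pi-\Pi|\,|S|+\mathbf 1(\mathcal A^c).
\]
Therefore, by \eqref{covbounds} and \eqref{slack},
\begin{equation}\label{linear}
\|\widehat{\bm\theta}-\bm\theta-\Pi^{-1}S\|_2\lesssim\rho+d^{3/2}\ell/L+\rho^{3/2}\lesssim\rho .
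\end{equation}
With \eqref{tn1} and \eqref{balance}, it follows that
\begin{equation}\label{row}
|\E\widehat{\bm\theta}-\bm\theta|\lesssim\rho,\qquad \|\widehat{\bm\theta}-\E\widehat{\bm\theta}\|_2\lesssim z,\qquad \tn{\widehat{\bm\theta}-\E\widehat{\bm\theta}}^2\lesssim\frac{w_2}L+\rho^2\lesssim\sqrt c\,\rho^2 .
\end{equation}

{\bf Decoupling.} For each of the $4c$ runs, replace all innovations before the gap that precedes it by a fresh sequence, using a different sequence for each run. The resulting fits $\widehat{\bm\theta}^*$ are mutually independent, and each has the law of the corresponding $\widehat{\bm\theta}$. On $\mathcal A\cap\mathcal A^*$,
\[
|\widehat{\bm\theta}-\widehat{\bm\theta}^*|\lesssim|S-S^*|+|\widehat\Pi-\widehat\Pi^*|\,|\bm v^*| .
\]
Lemma \ref{coupling} gives $\|\widehat\Pi-\widehat\Pi^*\|_4\lesssim d^2L^{-\nu}=de$. Also $d\|\bm v^*\|_4\lesssim d\rho+\sqrt{d^3\ell/L}\lesssim1$. Together with \eqref{couplebound}, this shows that the right side is $\lesssim e$ in $\|\cdot\|_2$. All the events $\mathcal A,\mathcal A^*$ occur with probability $1-\mathrm O(c\rho^3)\to1$.

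Let $\widehat m_a^*$ be built from the starred fits. Put $M_a=\E\widehat m_a^*$, $Z_a=\widehat m_a^*-M_a$ and $R_a=\widehat m_a-\widehat m_a^*$. In an orthonormal basis of $L_2([0,1]^2)$, the coefficients on each block are those above multiplied by $c^{-1/2}$. This proves the claims on $M_a$ and $R_a$.

The matrix $Z_a$ consists of $c$ independent centered groups of $\lceil s_1\rceil$ rows. By \eqref{row}, the covariance of each group has trace $\lesssim z^2/c$ and Frobenius norm $\lesssim\rho^2/\sqrt c$. The covariance of $Z_a$ and the matrix $\E Z_aZ_a^\top$ are block diagonal, which gives the first three bounds in \eqref{Z}. The matrix $\E Z_a^\top Z_a$ is the sum of the covariances of the rows, which gives the fourth.
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{main} and \ref{est}}

\noindent{\bf Exact form and time-homogeneity.}
Here $\Delta=|m_1-m^0|$ or $\Delta=|\mathcal Cm_1|$, and $\mathcal C$ is an orthogonal projection. Expand the statistic using Lemma \ref{decomp}. The deterministic term is $\Delta^2+\mathrm O(\rho\Delta+\rho^2)$. By \eqref{tn2}, the terms containing a $Z$ but no $R$ are $\OP(\rho\Delta+\rho^2)$. The terms containing an $R$ are $\OP(e(\Delta+z+e))$. So \eqref{ez} gives
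\begin{equation}\label{quad}
\mathsf T_k=\Delta^2+\OP(\rho\Delta+\rho^2),\qquad k=1,2 .
\end{equation}
The claim follows on choosing first $\Lambda$ and then $K_2$ large.

\medskip\noindent{\bf Separability.}
Expanding the antisymmetrization gives
\begin{equation}\label{wedge}
4\ip{A\wedge A_1}{A_2\wedge A_3}=\big\langle A,\ A_2\ip{A_1}{A_3}+A_3\ip{A_1}{A_2}-A_2A_1^\top A_3-A_3A_1^\top A_2\big\rangle .
\end{equation}
Let $N=|m_1|$ and $\bar N=N+\rho$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $m_1$. Then $\Delta^2=N^2-\sigma_1^2$ and $2|m_1\wedge m_1|^2=N^4-\sum_k\sigma_k^4$. Since $\sigma_1^4\le\sum_k\sigma_k^4\le\sigma_1^2N^2$,
\begin{equation}\label{minors}
\tfrac12N^2\Delta^2\le|m_1\wedge m_1|^2\le N^2\Delta^2 .
\end{equation}
We claim that
\begin{equation}\label{quartic}
\mathsf T_3=|m_1\wedge m_1|^2+\OP\big(\bar N^2\rho(\Delta+\rho)\big).
\end{equation}

Expand $\mathsf T_3$ by multilinearity. First consider the terms without an $R$. We have
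\[
|M_1\wedge M_2-m_1\wedge m_1|\lesssim\bar N\rho,\qquad |M_1\wedge M_2|\lesssim\bar N(\Delta+\rho).
\]
By \eqref{tn2},
\[
\tn{M_1\wedge Z_2+Z_1\wedge M_2+Z_1\wedge Z_2}\lesssim\bar N\rho .
\]
The same bounds hold for the independent pair with indices $3,4$. By \eqref{tn2} again, the terms without an $R$ sum to the right side of \eqref{quartic}.

The terms containing an $R$ are of three kinds.

(i) One side of the inner product has two factors $M$. The other side contains an $R$, so its norm is $\OP(e(\bar N+z+e))=\OP(\bar N\rho)$. The term is $\OP(\bar N^2\rho(\Delta+\rho))$.

(ii) There are $k\le2$ factors $M$, and no more factors $Z$ than $R$. Bound the term by the product of the four norms, and pair each $Z$ with an $R$. By \eqref{ez}, the term is $\OP(\bar N^k\rho^{4-k})=\OP(\bar N^2\rho^2)$.

(iii) There is exactly one $R$, and there are two or three factors $Z$. Let $A_1,A_2,A_3$ be the factors other than $R$, in any order. They are independent. We show that
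\begin{equation}\label{triple}
\|A_1\ip{A_2}{A_3}\|_2+\|A_1A_2^\top A_3\|_2\lesssim z\rho\bar N .
\end{equation}
The bound on the first summand follows from \eqref{tn2} and $\rho\le\min(z,\bar N)$. For the second, let $F$ be a matrix independent of a factor $Z$. By \eqref{Z},
\[
\E|ZF|^2\lesssim\sqrt c\,\rho^2\,\E|F|^2,\qquad \E|Z^\top F|^2\lesssim(z^2/c)\,\E|F|^2 .
\]
The products with one factor $M$ are $ZZ'^\top M$, $ZM^\top Z'$ and $MZ^\top Z'$. For each of them, one application of each inequality, transposing when needed, bounds the second moment by a multiple of $z^2\rho^2\bar N^2$. With three factors $Z$,
\[
\E|ZZ'^\top Z''|^2\lesssim\frac{z^2}c\operatorname{Tr}\big(\E Z^\top Z\ \E Z'^\top Z'\big)\lesssim z^2\rho^4 .
\]
This proves \eqref{triple}. By \eqref{wedge} and the symmetry of $\wedge$, the term is $\OP(ez\rho\bar N)=\OP(\bar N^2\rho^2)$. Independence of $R$ from the other factors was not used. So \eqref{quartic} holds.

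By \eqref{quartic}, and \eqref{quad} with $m^0=0$, there is a constant $K$ such that, for large $n$ and with probability at least $1-\alpha/2$,
\[
\big|\mathsf T_3-|m_1\wedge m_1|^2\big|\le K\bar N^2\rho(\Delta+\rho),\qquad |\ip{\widehat m_1}{\widehat m_2}-N^2|\le K\rho\bar N .
\]
Take $\Lambda\ge K^2+4K+1$. On this event, the threshold in \eqref{T3} lies between $\Lambda\rho^2\bar N^2/4$ and $2\Lambda^2\rho^2\bar N^2$. If $\Delta=0$, then $\mathsf T_3\le K\rho^2\bar N^2$ and the test accepts. If $\Delta\ge K_2\rho$ with $K_2\ge1$, then $N\ge\Delta\ge\rho$, so $\bar N\le2N$. By \eqref{minors},
\[
\mathsf T_3\ge\bar N^2(\Delta^2/8-2K\rho\Delta).
\]
The test rejects when $K_2$ is large enough.

\medskip\noindent{\bf Estimation.}
Use \eqref{tuning} with $\rho=n^{-1/\kappa_{\rm e}}$, replacing $n$ by $n/\log^2n$ in this formula if $\tau=3/2$. Then $w_1/L\lesssim\rho^2$ and \eqref{slack} holds. By \eqref{linear} and \eqref{covbounds}, $\E|\widehat m_1-m_1|^2\lesssim\rho^2$. \qed

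\subsection{Proof of the lower bounds in Theorems \ref{main} and \ref{est}}

It suffices to treat $r=1$, since we may add independent uniform covariates with $m_j=0$. For time-homogeneity and separability, take $m^0\equiv1$. A time-homogeneous function is separable, so a lower bound on the distance to separability serves for both.

We use \eqref{tuning} and a small constant $\sa\in(0,1]$. In each regime we construct a null law and a prior on $\PP_n$ with two properties. Under the prior, $\Delta\gtrsim\sa\rho$ with probability tending to one. The total variation distance between the mixture and the null law is $\mathrm O(\sa^2)+\mathrm o(1)$. Choosing $\sa$ small then proves the lower bound.

\medskip\noindent{\bf The case $\kappa=\kappa_1$.}
This is Ingster's argument \cite{IS}. Take i.i.d.\ uniform covariates and independent i.i.d.\ standard Gaussian errors. Let $\varphi_0\neq0$ be smooth, supported in $(0,1)$ and of mean zero. With independent random signs, put $m_1=m^0+u$, where
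\[
u=\sum_{\beta=0}^{c-1}\sum_{l=0}^{d-1}\pm u_{\beta l},\qquad u_{\beta l}(t,x)=\sa\rho\,\varphi_0(ct-\beta)\varphi_0(dx-l).
\]
The smoothness norms of $u$ are $\mathrm O(\sa)$. Both marginal integrals of $u$ vanish, so the singular values of $1+u$ are $1$ and those of $u$. Hence $\Delta=|u|\asymp\sa\rho$ for all three hypotheses.

Given the design, the likelihood ratio has second moment
\[
\prod_{\beta,l}\cosh y_{\beta l}\le\exp\Big(\tfrac12\sum_{\beta,l} y_{\beta l}^2\Big),\qquad y_{\beta l}=\sum_iu_{\beta l}(t_i,X_i)^2 .
\]
The conditional total variation distance is therefore $\lesssim(\sum y_{\beta l}^2)^{1/2}$. Since $cd\lesssim n$, we have $\E\sum y_{\beta l}^2\lesssim\sa^4\rho^4n^2/(cd)\lesssim\sa^4$, as required.

\medskip\noindent{\bf Preparation for the other two cases.}
We use Example \ref{drift}. In \eqref{driftmodel} the data are a fixed function of $(V_i)_{i=1}^n$ and the independent variables $X_i^\circ$. So it suffices to compare the laws of $(V_i)_{i=1}^n$.

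Put $L_0=n/c\asymp L$ and $\chi=\rho^2L_0/\ell$. Then
\begin{equation}\label{chi}
\chi\asymp c^{-1/2}\ \text{ if }\kappa=\kappa_2;\qquad \rho^2\asymp(\ell/L_0)^\tau\ \text{ and }\ \chi\asymp(\ell/L_0)^{\tau-1}\ \text{ if }\kappa=\kappa_3 .
\end{equation}
In both cases $\chi$ and $\ell/L_0$ tend to zero at polynomial rates. Define an autoregressive filter and its inverse by
\[
(\Phi y)_i=\ell^{-1/2}\sum_{j\ge0}(1-1/\ell)^jy_{i-j},\qquad (\Phi^{-1}y)_i=\sqrt\ell\,\{y_i-(1-1/\ell)y_{i-1}\}.
\]
The process $\Phi\zeta$ satisfies \eqref{gcond}. Let $\Sigma$ be its covariance matrix on $\{1,\dots,n\}$. Its spectral density shows that $\lambda_{\min}(\Sigma)\ge1/(4\ell)$.

Let $\varphi\ne0$ be a real Schwartz function whose Fourier transform is supported in $(-\pi,\pi)$. Put $\mu_\beta(t)=\sa\rho\,\varphi(ct-\beta)$, and regard it also as the sequence $(\mu_\beta(i/n))_{i\in\mathbb Z}$. Since $\ell\lesssim L_0$, for every fixed $k$,
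\begin{equation}\label{white}
|(\Phi^{-1}\mu_\beta)_i|\lesssim\sa\rho\,\ell^{-1/2}(1+|i/L_0-\beta|)^{-k}.
\end{equation}
Let $\mathbf M$ be the $n\times(4c+1)$ matrix with columns $(\mu_\beta(t_i))_{i=1}^n$, $|\beta|\le2c$. If $\bm y$ is the restriction to $\{1,\dots,n\}$ of a square summable sequence $y$, then $\bm y^\top\Sigma^{-1}\bm y\le|\Phi^{-1}y|^2$. Schur's test and \eqref{white} therefore give
\begin{equation}\label{gram}
\|\mathbf M^\top\Sigma^{-1}\mathbf M\|_{\op}\lesssim\sa^2\chi .
\end{equation}

Choose a fixed $J\ge2$ with $c\chi^{(J+1)/2}\to0$. Our prior is
\[
\mu=\sum_{|\beta|\le2c}\omega_\beta\mu_\beta ,
\]
where the $\omega_\beta$ are i.i.d.\ copies of the bounded variable in Lemma \ref{moments}. Then $\sup|\mu^{(k)}|\lesssim\sa\rho c^k$ for each fixed $k$. For small $\sa$, every realization satisfies the conditions of Example \ref{drift}.

We next check the separation. The Gram matrix in $L_2([0,1])$ of the functions $\varphi(ct-\beta)$, $|\beta|\le2c$, has trace tending to $\int\varphi^2$ and operator norm $\mathrm O(1/c)$. By Chebyshev's inequality,
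\[
\int_0^1\mu^2=\sa^2\rho^2\Big\{\int\varphi^2+\mathrm o_{\p}(1)\Big\},\qquad \int_0^1\mu=\mathrm o_{\p}(\rho).
\]
Hence $f=\exp(-\sigma^2/2)\sin\mu$ satisfies $v_f:=\int f^2-(\int f)^2\gtrsim\sa^2\rho^2$ with probability tending to one. For exact form, \eqref{u} gives $\Delta^2\ge v_f/2$. The function $1+f(t)\cos(\pi dx)$ has rank at most two, with $\sigma_1^2\sigma_2^2=v_f/2$ and $\sigma_1^2\le3/2$. Its squared distance to separability is thus at least $v_f/3$.

Finally, suppose that $(\Gamma_i)_{i=1}^n$ has covariance at least $\Sigma/2$. Replace the $\omega_\beta$, one at a time, by independent standard Gaussian variables $\omega_\beta^\circ$. Given the other coefficients, whitening and a rotation reduce each replacement to Lemma \ref{moments}, with $h^2\lesssim\chi$ by \eqref{gram}. The total cost in total variation is $\mathrm O(c\chi^{(J+1)/2})=\mathrm o(1)$. So we may use Gaussian coefficients when comparing laws.

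\medskip\noindent{\bf The case $\kappa=\kappa_2$.}
Take $\Gamma=\Phi\zeta$ under both hypotheses, with $\mu=0$ under the null. The two laws are $\mathcal N(0,\Sigma+\mathbf M\mathbf M^\top)$ and $\mathcal N(0,\Sigma)$. Let $\lambda_k$ be the eigenvalues of $\mathbf M^\top\Sigma^{-1}\mathbf M$. By \eqref{gram} and \eqref{chi}, the Kullback--Leibler divergence is
\[
\tfrac12\sum_k\{\lambda_k-\log(1+\lambda_k)\}\le\tfrac14\sum_k\lambda_k^2\lesssim\sa^4c\chi^2\lesssim\sa^4 .
\]
Pinsker's inequality completes this case.

\medskip\noindent{\bf The case $\kappa=\kappa_3$.}
Now the null and the alternative have different noise. Let $\mu^\circ=\sum_{\beta\in\mathbb Z}\omega_\beta^\circ\mu_\beta$. By Poisson summation and the support condition on the Fourier transform of $\varphi$,
\[
\sum_{\beta\in\mathbb Z}\varphi(s-\beta)\varphi(s'-\beta)=\int\varphi(s-y)\varphi(s'-y)\dd y .
\]
So $\mu^\circ$ is a stationary Gaussian process. Let $\gamma_j$ be the autocovariances of the sequence $\Phi^{-1}\mu^\circ$. By \eqref{white} and \eqref{chi}, for $j\ge0$,
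\begin{equation}\label{gamma}
|\gamma_j|\lesssim\rho^2\ell^{-1}(1+j/L_0)^{-\tau}\lesssim\ell^{\tau-1}(\ell+j)^{-\tau},\qquad \sum_{j\ge0}|\gamma_j|\lesssim\chi\to0 .
\end{equation}
Define the causal processes
\[
\zeta_i^\pm=\zeta_i\pm\frac12\Big(\frac{\gamma_0}2\zeta_i+\sum_{j\ge1}\gamma_j\zeta_{i-j}\Big),\qquad \Gamma^\pm=\Phi\zeta^\pm .
\]

Both $\Gamma^+$ and $\Gamma^-$ satisfy \eqref{gcond}. Indeed, $(\ell+j-k)^{-\tau}\le(\ell+j)^{-\tau}(1+k/\ell)^\tau$ for $0\le k\le j$. So \eqref{gamma} gives
\[
\sum_{k=0}^j\ell^{-1/2}(1-1/\ell)^k|\gamma_{j-k}|\lesssim\ell^{\tau-1/2}(\ell+j)^{-\tau}=d(\ell+j)^{-\tau}.
\]

Put $A(\vartheta)=\gamma_0/2+\sum_{j\ge1}\gamma_j\exp(\mathrm ij\vartheta)$. The spectral densities of $\zeta^\pm$, relative to that of $\zeta$, are $|1\pm A/2|^2$. They tend to $1$ uniformly, so $\Gamma^-$ has covariance at least $\Sigma/2$ for large $n$. Their difference is
\[
2\operatorname{Re}A(\vartheta)=\sum_{j\in\mathbb Z}\gamma_{|j|}\exp(\mathrm ij\vartheta).
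\]
Consequently, with $\mu^\circ$ independent of $\zeta$,
\[
(\Gamma_i^+)_i\quad\text{and}\quad(\Gamma_i^-+\mu^\circ(t_i))_i\quad\text{have exactly the same law.}
\]

Take $(\mu,\Gamma)=(0,\Gamma^+)$ under the null, and the prior above with $\Gamma=\Gamma^-$ under the alternative. It remains to remove the terms with $|\beta|>2c$ from $\mu^\circ$. On $\{1,\dots,n\}$, their sum has a second moment smaller than every power of $1/n$. The covariance of $\Gamma^-$ has eigenvalues at least $1/(8\ell)$. Removing these terms therefore costs $\mathrm o(1)$ in total variation. This completes the proof of Theorem \ref{main}.

\medskip\noindent{\bf Estimation.}
Let $\rho=n^{-1/\kappa_{\rm e}}$. We apply Assouad's lemma \cite[Theorem 2.12]{Tsy}. If $\nu\ge1$, use the hypercube of the case $\kappa=\kappa_1$. Neighboring vertices have Kullback--Leibler divergence $\lesssim\sa^2\rho^2n/(cd)\lesssim\sa^2$.

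If $\nu<1$, use Example \ref{drift} with $\Gamma=\Phi\zeta$ and $\mu=\sa\rho\sum_{\beta=0}^{c-1}\pm\varphi_0(ct-\beta)$. By the calculation in \eqref{white}, neighboring vertices have divergence $\lesssim\sa^2\rho^2n/(c\ell)\lesssim\sa^2$.

In each case the coordinates of the hypercube act on disjoint subsets of $[0,1]^2$, and opposite vertices are at distance $\asymp\sa\rho$. The minimax risk is therefore $\gtrsim\rho^2$. \qed

\section{Some auxiliary lemmas}\label{appB}

The first lemma is standard; see \cite{Wu}.

\begin{lemma}\label{coupling}
Let $W_i$ be a function of $\FF_i$ with $\delta(j,p)\lesssim j^{-\tau}$, where $p\ge2$. Obtain $\widetilde W_i$ by replacing all innovations up to time $i-k$ with independent copies. Then $\|W_i-\widetilde W_i\|_p\lesssim k^{-\nu}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Let $Q_j=\E(W_i\mid\eta_{i-j+1},\dots,\eta_i)$. This martingale converges to $W_i$, and Jensen's inequality gives $\|Q_{j+1}-Q_j\|_p\le\delta(j,p)$. By Burkholder's inequality,
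\[
\|W_i-Q_k\|_p^2\lesssim\sum_{j\ge k}j^{-2\tau}\lesssim k^{-2\nu}.
\]
The variable $\widetilde W_i-Q_k$ has the same law as $W_i-Q_k$.
\end{proof}

The next lemma is a dyadic martingale bound of the type introduced in \cite{MW,PU}. We need it also for the norm $\tn\cdot$.

\begin{lemma}\label{dyadic}
Let $W_1,\dots,W_L$ be Hilbert space valued and adapted to a filtration $(\mathcal G_i)_{i\in\mathbb Z}$. Let $\mathsf N$ be either $\tn\cdot$ or $\|\cdot\|_p$ with $2\le p\le8$. Put $a_k=\max_i\mathsf N(\E(W_i\mid\mathcal G_{i-k}))$. Then
\[
\mathsf N\Big(\sum_{i=1}^LW_i\Big)\lesssim\sqrt L\,\Big(a_0+\sum_{k\in\{1,2,4,\dots\},\ k\le L}\sqrt k\,a_k\Big).
\]
\end{lemma}

\begin{proof}
Martingale differences satisfy $\mathsf N(\sum D_j)^2\lesssim\sum\mathsf N(D_j)^2$. For $\|\cdot\|_p$ this is Burkholder's inequality. For $\tn\cdot$ it holds because their second moment operators add.

Let $K\in(L/2,L]$ be a power of $2$, and put $W_i^{[k]}=\E(W_i\mid\mathcal G_{i-k})$. Write
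\[
W_i=(W_i-W_i^{[1]})+\sum_{k=1,2,4,\dots,K/2}(W_i^{[k]}-W_i^{[2k]})+W_i^{[K]} .
\]
The first terms are martingale differences and contribute $\lesssim\sqrt L\,a_0$. For fixed $k$, the middle terms are martingale differences along each residue class of $i$ modulo $k$. They contribute $\lesssim k\sqrt{L/k}\,a_k$. The last terms contribute at most $La_K\le\sqrt{2LK}\,a_K$.
\end{proof}

The last lemma is the moment matching device of \cite{LNS}.

\begin{lemma}\label{moments}
For each $J$, there is a bounded random variable $\omega$ whose first $J$ moments equal those of $\omega^\circ\sim\mathcal N(0,1)$. Let $\zeta$ be an independent standard Gaussian variable and let $0\le h\le1/2$. Then the total variation distance between $\zeta+h\omega$ and $\zeta+h\omega^\circ$ is at most $C_Jh^{J+1}$.
\end{lemma}

\begin{proof}
Gauss--Hermite quadrature provides $\omega$. Divide the difference of the two densities by the standard Gaussian density, and expand the result in Hermite polynomials. Its squared Gaussian $L_2$ norm is
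\[
\sum_{k>J}\frac{\{\E\omega^k-\E(\omega^\circ)^k\}^2}{k!}\,h^{2k}.
\]
The coefficients are bounded, because $\omega$ is bounded and $\{\E(\omega^\circ)^k\}^2\le k!$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
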